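# ELEMENTARY ERROR BOUNDS FOR PENALIZED WAVELET SMOOTHING OF BIN MEDIANS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Antoniadis, Gijbels and Poggi (2009) recover a function in a Besov ball $B^\alpha_{p,q}$ from heavy-tailed data on a non-equispaced design by fitting a block-penalized wavelet expansion to bin medians. They derive their main theorem from quantile coupling and entropy bounds. We prove it as stated, under its own hypotheses, from the definition of the minimizer and Hoeffding's inequality. The loss in that statement carries a factor $1/n$, and an example shows that the statement is false if this loss is replaced by the root mean squared error. For that error we prove a corrected bound under the same hypotheses, again without coupling or entropy. If, in addition, there are about $n^{3/4}$ quasi-uniformly spaced bins and the smoothing parameter is tuned to $\alpha$ and $p$, the bias-corrected estimator attains the minimax rate in probability, up to a logarithmic factor when $p<2$.

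*Key words and phrases:* Block penalty, heavy tails, median, non-equispaced design, projection, wavelets.

## 1. Introduction and Set-up

Consider the median regression model

$$Y_\ell=f_0(x_\ell)+\epsilon_\ell,\qquad \ell=1,\dots,n,\tag{1.1}$$

where $0\le x_1<\dots<x_n<1$ are deterministic, $f_0$ is a fixed function in a Besov ball, and the errors are i.i.d. with median zero and density $h$. The errors need not have a mean.

For equispaced data, Brown, Cai, and Zhou (2008) threshold the wavelet coefficients of bin medians. Antoniadis, Gijbels, and Poggi (2009), hereafter AGP, treat other designs by passing the medians to the penalized method of Amato, Antoniadis, and Pensky (2006). The argument for their Theorem 3.1, the only one we know of, has four ingredients: a coupling of medians with Gaussian variables, a sub-Gaussianity lemma, entropy bounds for Besov balls, and Theorem 10.2 of van de Geer (2000). We use none of them.

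AGP state their theorem for the loss $n^{-1}\|\hat{\mathbf f}-\mathbf f_0\|_n$, without defining the norm. Theorem 3.1 below establishes that statement for the Euclidean norm and for its normalized versions. The proof takes a few lines, largely because of the factor $n^{-1}$. Their discussion of optimal rates suggests that the root mean squared error was intended, but on that reading the statement is false (Example 4.1). Theorem 3.2 gives a correct bound for this error under the same hypotheses. Its proof rests on a simple count: whatever the design, only a few wavelets can be large at the design points.

The binning, the bias correction and the comparison of data medians with noise medians come from Brown, Cai, and Zhou (2008). Projecting the noise on a few dictionary elements, in place of an entropy calculation, is an idea of Dalalyan, Hebiri, and Lederer (2017); see also Wang, Sharpnack, Smola, and Tibshirani (2016) and Ortelli and van de Geer (2021). Blocks of logarithmic length absorb a union bound here, as in Cai (1999). Haris, Simon, and Shojaie (2018) obtain related rates for an $\ell_1$ wavelet penalty with irregular design and sub-Gaussian noise.

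Section 2 defines the estimator and Section 3 states the upper bounds. Section 4, which these bounds do not depend on, treats sharpness and optimal rates for quasi-uniformly spaced bins. Proofs are in the Appendix.

## 2. The Procedure

Split the design into $T=\lfloor n/m\rfloor=2^J$ bins $I_i$ of $m$ consecutive points, and put $t_i=x_{im}$. Let $X_i$ be the median of the responses in $I_i$, and $X_i^*$ the median of the first $\lfloor m/2\rfloor$ of them. For an even sample, the median is the average of the two middle values. We identify a function with its vector of values at the $t_i$ and write

$$\langle u,v\rangle_T=\frac1T\sum_{i=1}^Tu_iv_i,\qquad \|u\|_T^2=\langle u,u\rangle_T .$$

The $L^2[0,1]$ norm is $\|\cdot\|_2$, and sequence norms are $|\cdot|_p$. The letters $c,C$ denote positive constants that do not depend on $n$.

Fix an orthonormal basis of compactly supported wavelets on $[0,1]$, periodized or boundary-corrected, with regularity exceeding $\max(\alpha,1)$. It consists of a basis of a finite-dimensional space $V_0$, which contains the constants, and wavelets $\psi_{jk}$, $j\ge j_0$, $1\le k\le2^j$. In the periodized case $V_0$ is the space of constants and Besov spaces are periodic. Let $\mathcal V_j$ be spanned by $V_0$ and the wavelets of levels at most $j$. Let $f_j$ be the $L^2$ projection of $f_0$ on $\mathcal V_j$, for $j\ge1$.

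Cut each level into blocks $G$ of length $L$, the last possibly shorter. Write $\theta_j(f)$ and $\theta_G(f)$ for the coefficients of $f$ in a level and in a block. With kernel weights $\Gamma_j=2^{\mu j}$, the sum of the blockwise reproducing kernel norms is the seminorm

$$R_J(f)=\sum_{j\le J}2^{\mu j/2}\sum_{G\text{ in level }j}|\theta_G(f)|_2 .$$

Criterion (3.3) of AGP, divided by $m$, is

$$\|X-f\|_T^2+\tau R_J(f),\qquad \tau=\lambda^2/\sqrt m.\tag{2.1}$$

Let $\hat f$ be any minimizer of (2.1) over $\mathcal V_J$. The bias-corrected estimator is $\tilde f=\hat f-\hat b$, where $\hat b=T^{-1}\sum_i(X_i^*-X_i)$.

We use three standard wavelet facts (Meyer (1992); Cohen, Daubechies, and Vial (1993)).

- **(W1)** $|\psi_{jk}|\le C2^{j/2}$, and at most $C$ wavelets of each level are nonzero at any point.
- **(W2)** If $f_0$ is in the unit ball of $B^\alpha_{p,q}$, then $|\theta_j(f_0)|_p\le C2^{-j(\alpha+1/2-1/p)}$, and $f_0$ is Hölder of every order $\gamma\in(0,1)$ with $\gamma\le\alpha-1/p$.
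- **(W3)** $\|g'\|_2\le C2^j\|g\|_2$ for $g\in\mathcal V_j$. This is needed only in Section 4.

## 3. Theoretical Properties

**Assumptions on the noise** (labelled as in AGP)

**(A1)** The density $h$ has median zero, $c_1\le h(0)\le1/c_1$, and $|h(x)-h(0)|\le|x|/c_1$ for $|x|<c_2$.

**(A3)** (A1) holds, $h'''$ is bounded near zero, and $\int|x|^{c_3}h(x)\,dx<\infty$ for some $c_3>0$.

We never use the moment condition.

**Assumption on the design**

**(B)** For some $3/4\le\delta<1$, $T\asymp n^\delta$ and the largest bin diameter is $O(n^{-\delta})$.

**Assumption on the signal and the penalty**

**(C)** $f_0$ is in the unit ball of $B^\alpha_{p,q}$, with $p,q\ge1$ and $\alpha>1/p+1/2$. Also $\mu>1$, and $L\asymp(\log T)^{1+\nu}$ with $\nu\ge0$.

The hypotheses of AGP's theorem imply all of these. In particular, their condition $1<\mu<2(\alpha-1/p)$ forces $\alpha>1/p+1/2$.

Let $\|\cdot\|_n$ be any norm on $\mathbb R^T$ with $\|v\|_n\le\sqrt n\,\|v\|_T$. This covers the Euclidean norm, whether or not it is divided by $\sqrt T$ or $\sqrt n$.

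**Theorem 3.1** (AGP, Theorem 3.1). *Assume* (A1), (B) *and* (C). *Let $s=2/(2\alpha+1)$ and $\rho\ge0$, and let $\lambda=\lambda_n>0$ be possibly random.*

(i) *If $f_0$ is not constant and $\lambda^{-1}=O_P(n^{(2-\rho)/4})R_J^{(1-s)/2}(f_0)$, then $n^{-1}\|\hat f-f_0\|_n=O_P(\lambda)R_J^{1/2}(f_0)$.*

(ii) *If $f_0$ is constant, then $n^{-1}\|\hat f-f_0\|_n=O_P(\max\{(n\lambda)^{-2/3},n^{-1/2}\})$.*

*Both assertions also hold for $\tilde f$.*

**Remark 3.1.** AGP leave $\rho$ undefined. Comparison with Theorem 2 of Lin and Zhang (2006), which has the same form, indicates that $\rho=s$ is meant. That theorem bounds the root mean squared error, whereas Theorem 3.1 does not even imply that this error tends to zero.

To bound the root mean squared error, put

$$\omega_n=\max_i\max_{x_\ell\in I_i}|f_0(x_\ell)-f_0(t_i)|,\qquad \Delta_n=\omega_n+\|f_0-f_J\|_\infty .$$

With $\gamma=\min(\alpha-1/p,2/3)$, (W1), (W2) and (B) give $\Delta_n=O(n^{-3\gamma/4})$. Hence

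$$\Delta_n=O(n^{-\beta/(2\beta+1)})\qquad\text{for }0<\beta\le\alpha-1/p+1.\tag{3.1}$$

This is clear if $\gamma=2/3$. Otherwise $\beta\le\gamma+1$, and $(\gamma+1)/(2\gamma+3)\le3\gamma/4$ because $\gamma\ge1/2$.

**Theorem 3.2.** *Assume* (A1), (B) *and* (C). *There is a number $b$, depending only on $h$ and $m$ and equal to zero if $h$ is symmetric, with the following property. If $D=D_n\ge1$ is non-random and $\tau^{-1}=O_P(\sqrt{n/L}\,D^{\mu/2})$, then*

$$\|\hat f-b-f_0\|_T=O_P\Big(\sqrt{\tau R_J(f_0)}+\sqrt{D/n}+\Delta_n\Big).\tag{3.2}$$

*In particular, with $s^*=2/(\mu+2)$:*

(i) *If $f_0$ is not constant, $\mu<2(\alpha-1/p)$, and $\tau^{-1/2}=O_P(n^{(2-s^*)/4}L^{-s^*/4})R_J^{(1-s^*)/2}(f_0)$, the error in* (3.2) *is $O_P(\sqrt\tau)R_J^{1/2}(f_0)$.*

(ii) *If $f_0$ is constant and $\tau$ is non-random, the error is $O_P\big(n^{-1/2}\max\{(L/(n\tau^2))^{1/(2\mu)},1\}\big)$.*

*Under* (A3), *these bounds hold for $\|\tilde f-f_0\|_T$ after adding $O_P(m^{-2})$. The added term can be dropped if $\delta=3/4$ or $h$ is symmetric.*

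**Remark 3.2.** Part (i) has the form of AGP's statement, with $\sqrt\tau$ in place of $\lambda$, with $(\mu+1)/2$ in place of $\alpha$, and with a power of $L$. The exponent is thus set by the penalty and not by $f_0$. For $\mu=3$, the bound in (ii) is $\max\{L^{1/6}(n\sqrt\tau)^{-2/3},n^{-1/2}\}$.

Both theorems come from the following deterministic lemma.

**Lemma 3.1.** *Let $u\in\mathbb R^T$ satisfy $\langle u,g\rangle_T\le\tau R_J(g)/2$ for all $g\in\mathcal V_J$. Then, for every $f\in\mathcal V_J$,*

$$\|\hat f-f\|_T\le2\|X-f-u\|_T+\sqrt{2\tau R_J(f)} .$$

Theorem 3.1 takes $u=0$. Theorem 3.2 takes for $u$ most of the noise, using the next two lemmas.

**Lemma 3.2.** *Under* (A1), (B) *and* (C), *there are a number $b$ as in Theorem 3.2 and centered i.i.d. variables $\xi_1,\dots,\xi_T$ such that:*

(a) *with probability tending to one, $|X_i-f_0(t_i)-b-\xi_i|\le\omega_n$ for all $i$;*

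(b) *$\mathbb E e^{t\xi_1}\le e^{Ct^2/m}$ for all real $t$;*

(c) *under* (A3), *$\hat b-b=O_P(n^{-1/2}+\omega_n+m^{-2})$, without the last term if $h$ is symmetric.*

**Lemma 3.3.** *Under the same assumptions there is a constant $K$ with the following property. For each $D=D_n\ge1$ there is a non-random orthogonal projection $\Pi$ of $\mathbb R^T$ such that $\mathbb E\|\Pi\xi\|_T^2\le CD/n$ and, with probability tending to one,*

$$\langle\xi-\Pi\xi,g\rangle_T\le K\sqrt{L/n}\,D^{-\mu/2}R_J(g)\qquad\text{for all }g\in\mathcal V_J .$$

**Remark 3.3.** The $\xi_i$ are obtained by clipping the errors. The medians themselves need not be sub-Gaussian, contrary to Lemma 3.2 of AGP. Indeed $\mathbb P(X_1>t)\ge\mathbb P(\epsilon_1>t+\|f_0\|_\infty)^m$, which decays polynomially in $t$ for Cauchy noise.

## 4. Sharpness and Optimal Rates

The two results stated in this section need a further condition, which AGP do not impose.

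**(B+)** $t_{i+1}-t_i\asymp1/T$ uniformly in $i$, and $t_1$ and $1-t_T$ are $O(1/T)$.

The first result shows that the term $\sqrt{D/n}$ in (3.2) is of the right order.

**Proposition 4.1.** *Assume* (A1), (B), (B+) *and* (C), *and let $f_0$ be Lipschitz. There is $c_0>0$ such that, if $L\le D=o(T)$ and $\tau\le c_0\sqrt{L/n}\,D^{-\mu/2}$, then with probability tending to one*

$$\inf_{z\in\mathbb R}\|\hat f-z-f_0\|_T\ge c_0\sqrt{D/n}.$$

**Example 4.1.** Let $n$ be a power of 16, $x_\ell=(\ell-1)/n$ and $m=n^{1/4}$, with Gaussian or Cauchy noise. Take $\alpha=p=q=2$, $\mu=3/2$ and $\lambda=n^{-2/5}$. Let $f_0$ be zero or a small multiple of one wavelet. All of AGP's hypotheses hold with $\rho=s=2/5$, and both of their bounds are $O_P(n^{-2/5})$.

Here $\tau=n^{-37/40}$, so Proposition 4.1 applies with $D=n^{1/2}$. The root mean squared error is therefore at least $c_0n^{-1/4}$, with or without bias correction. Dividing the sum of squares by $n$ instead of $T$ still leaves $c_0n^{-3/8}$. If the factor $\sqrt m$ is removed from (2.1), so that $\tau=n^{-4/5}$, the choice $D=n^{1/3}$ gives $\|\hat f-f_0\|_T\ge c_0n^{-1/3}$. In each case the error is of larger order than $n^{-2/5}$.

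A different choice of $\lambda$ restores the optimal rate throughout AGP's range of $\alpha,p,q,\mu$.

**Theorem 4.1.** *Assume* (A1), (B), (B+), (C) *and $\mu<2(\alpha-1/p)$. Put $\kappa=\max(1/p-1/2,0)$ and $D=(nL^{2\kappa})^{1/(2\alpha+1)}$, and take $\tau\asymp\sqrt{L/n}\,D^{-\mu/2}$. Then*

$$\|\hat f-b-f_0\|_T^2=O_P(D/n)=O_P\big(n^{-2\alpha/(2\alpha+1)}L^{2\kappa/(2\alpha+1)}\big).$$

*The same bound holds for $\|\tilde f-f_0\|_T^2$ under* (A3), *provided $\delta=3/4$ or $h$ is symmetric.*

For $\nu=0$ these are the rates in Theorem 3 of Brown, Cai, and Zhou (2008). Our tuning depends on $\alpha$ and $p$, and we do not claim adaptivity.

Without (B+), one can still take $\mu=2\alpha-1$ in Theorem 3.2 when $\alpha>1$. Then $R_J(f_0)=O(J)$ by (W2). With $D=n^{1/(2\alpha+1)}$ and $\tau=\sqrt L\,D/n$, (3.1) and (3.2) give $\|\hat f-b-f_0\|_T=O_P(n^{-\alpha/(2\alpha+1)}J^{1/2}L^{1/4})$.

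## Appendix

We write $R$ for $R_J$. Note that $mT\asymp n$ and $m\asymp n^{1-\delta}$.

### A.1. Proofs of Lemma 3.1 and Theorem 3.1

**Proof of Lemma 3.1.** Put $g=\hat f-f$. Comparing the values of (2.1) at $\hat f$ and $f$ gives

$$\|g\|_T^2\le2\|X-f-u\|_T\|g\|_T+2\langle u,g\rangle_T+\tau R(f)-\tau R(\hat f).\tag{A.1}$$

Since $2\langle u,g\rangle_T\le\tau R(g)\le\tau R(\hat f)+\tau R(f)$, the last three terms total at most $2\tau R(f)$. Finally, $x^2\le Ax+B$ with $A,B\ge0$ implies $x\le A+\sqrt B$. ∎

**Proof of Theorem 3.1.** Let $a=\min(c_2,c_1^2)/2$, so that $h\ge c_1/2$ on $[-a,a]$. For $0<t\le a$, both $\mathbb P(\epsilon_1>t)$ and $\mathbb P(\epsilon_1<-t)$ are at most $1/2-c_1t/2$. By Hoeffding's (1963) inequality, for any $M$ errors,

$$\mathbb P(\text{at least half exceed }t,\text{ or at least half are below }-t)\le2e^{-c_1^2Mt^2/2}.\tag{A.2}$$

Let $E$ be the event that, for $t=a$, this occurs in no bin and no first half-bin. Then $\mathbb P(E^c)\le4Te^{-cm}\to0$.

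On $E$, all $|X_i|$ and $|X_i^*|$ are at most $a+\|f_0\|_\infty$. Also $\|f_J\|_\infty\le C$ by (W1) and (W2). Lemma 3.1 with $u=0$ and $f=f_J$, together with $\tau\le\lambda^2$, gives on $E$

$$n^{-1}\|\hat f-f_0\|_n\le n^{-1/2}\|\hat f-f_0\|_T\le n^{-1/2}\big(C+\lambda\sqrt{2R(f_0)}\big).$$

The same holds for $\tilde f$, since $|\hat b|\le C$ on $E$. In case (ii), $R(f_0)=0$ and we are done.

In case (i), the condition on $\lambda$ forces $R(f_0)>0$. So $f_0$ has a nonzero wavelet coefficient, and $R(f_0)\ge c$ for large $n$. Therefore

$$\{\lambda R^{1/2}(f_0)\}^{-1}=O_P(n^{(2-\rho)/4})R^{-s/2}(f_0)=O_P(n^{1/2}),$$

that is, $n^{-1/2}=O_P(\lambda)R^{1/2}(f_0)$. ∎

### A.2. Proof of Lemma 3.2

Clip each error to $[-a,a]$. Let $\eta_i$ and $\eta_i^*$ be the medians of the clipped errors in $I_i$ and in its first half. Put $b=\mathbb E\eta_1$ and $\xi_i=\eta_i-b$.

(a) On $E$, clipping does not change the middle order statistics. The median is monotone and commutes with shifts, so $|X_i-f_0(t_i)-\eta_i|\le\omega_n$ on $E$. The same holds for $X_i^*$ and $\eta_i^*$.

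(b) We have $\mathbb P(|\eta_1|>t)\le2e^{-c_1^2mt^2/2}$ for all $t>0$. This follows from (A.2) for $t<a$ and is trivial for $t\ge a$. Such a tail bound implies (b) for the centered variable (Vershynin (2018), Proposition 2.5.2 and Lemma 2.6.8).

(c) Let $b(M)$ be the mean of the median of $M$ clipped errors. The differences $\eta_i^*-\eta_i$ are i.i.d. with variance $O(1/m)$, so

$$\hat b=b(\lfloor m/2\rfloor)-b(m)+O_P(n^{-1/2}+\omega_n).\tag{A.3}$$

If $h$ is symmetric, then $b(M)=0$ and we are done.

In general, let $Q$ be the quantile function of a clipped error. It is bounded, and by (A3) it has a bounded fourth derivative near $1/2$. Thus

$$Q(1/2+w)=Q_1w+Q_2w^2+Q_3w^3+O(w^4)\qquad\text{uniformly in }|w|<1/2.$$

Put $k=\lceil M/2\rceil$. For odd $M$, the middle order statistic of $M$ uniform variables has the $\mathrm{Beta}(k,k)$ law. For even $M$, the densities of the two middle order statistics average to the $\mathrm{Beta}(k,k)$ density. In both cases $b(M)=\mathbb EQ(1/2+W)$, where $W$ is symmetric, $\mathbb EW^2=1/(8k+4)$ and $\mathbb EW^4=O(k^{-2})$.

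Hence $b(M)=Q_2/(4M)+O(M^{-2})$. It follows that $b(\lfloor m/2\rfloor)-b(m)=b+O(m^{-2})$, and (A.3) gives (c). ∎

### A.3. Proofs of Lemma 3.3 and Theorem 3.2

**Proof of Lemma 3.3.** Call $\psi_{jk}$, $j\le J$, *heavy* if $\|\psi_{jk}\|_T^2>(2^j/D)^\mu$, and *light* otherwise. By (W1), $\sum_k\|\psi_{jk}\|_T^2\le C2^j$ for every design. Since $\mu>1$, the number of heavy wavelets is at most

$$\sum_{2^j\le D}2^j+C\sum_{2^j>D}2^j(D/2^j)^\mu\le CD .$$

Let $\Pi$ project on the span in $\mathbb R^T$ of $V_0$ and the heavy wavelets. Then $\mathbb E\|\Pi\xi\|_T^2=\operatorname{rank}(\Pi)\operatorname{Var}(\xi_1)/T\le CD/n$.

Put $u=\xi-\Pi\xi$. For a block $G$ in level $j$, let $z_G=(\langle u,\psi_{jk}\rangle_T)_{k\in G}$. For a unit vector $v\in\mathbb R^G$ we have $v\cdot z_G=\langle\xi,w\rangle_T$, where

$$w=(I-\Pi)\sum_{k\in G,\ \psi_{jk}\text{ light}}v_k\psi_{jk}.$$

By the bounded overlap in (W1), $\|w\|_T^2\le C(2^j/D)^\mu$. Lemma 3.2(b) gives $\mathbb P(\langle\xi,w\rangle_T>x)\le\exp(-cnx^2/\|w\|_T^2)$, so

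$$\mathbb P\Big(v\cdot z_G>\tfrac12K\sqrt{L/n}\,(2^j/D)^{\mu/2}\Big)\le e^{-cK^2L}.$$

The unit sphere of $\mathbb R^G$ has a $1/2$-net of at most $5^L$ points (Vershynin (2018), Corollary 4.2.13), and $|z_G|_2$ is at most twice the maximum of $v\cdot z_G$ over that net. There are at most $2T$ blocks. Hence

$$|z_G|_2\le K\sqrt{L/n}\,(2^j/D)^{\mu/2}\qquad\text{for all blocks,}$$

except with probability $2T5^Le^{-cK^2L}$. This probability tends to zero if $K$ is large, because $L\ge c\log T$.

Since $u$ is orthogonal to $V_0$, we have $\langle u,g\rangle_T=\sum_Gz_G\cdot\theta_G(g)$. The Cauchy–Schwarz inequality in each block finishes the proof. ∎

**Proof of Theorem 3.2.** Given $\varepsilon>0$, choose a constant $M\ge1$ such that, for large $n$, $\tau\ge2K\sqrt{L/n}\,(MD)^{-\mu/2}$ with probability at least $1-\varepsilon$. Take $\Pi$ from Lemma 3.3 with $MD$ in place of $D$.

Outside an event of probability $\varepsilon+o(1)$, Lemma 3.1 applies with $u=\xi-\Pi\xi$ and $f=f_J+b$. Moreover $\|X-f-u\|_T\le\Delta_n+\|\Pi\xi\|_T$ by Lemma 3.2(a). Thus

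$$\|\hat f-b-f_0\|_T\le3\Delta_n+2\|\Pi\xi\|_T+\sqrt{2\tau R(f_0)},$$

and Markov's inequality gives (3.2).

For (i), take $D=\{nLR^2(f_0)\}^{1/(\mu+2)}$. The hypothesis on $\tau$ is then exactly $\tau^{-1}=O_P(\sqrt{n/L}\,D^{\mu/2})$, and it gives $D/n=O_P(\tau R(f_0))$. As in A.1, $R(f_0)\ge c$. So (3.1) with $\beta=(\mu+1)/2$ gives $\Delta_n=O(\sqrt{D/n})$.

For (ii), $R(f_0)=\Delta_n=0$, and we take $D=\max\{(L/(n\tau^2))^{1/\mu},1\}$.

The assertions about $\tilde f$ follow from Lemma 3.2(c), since $m^{-2}\asymp n^{-1/2}$ when $\delta=3/4$. ∎

### A.4. Proof of Proposition 4.1

We first compare norms. By (B+), $[0,1]$ splits into intervals of lengths $w_i\asymp1/T$, the $i$th containing $t_i$. For $g\in\mathcal V_j$, (W3) gives

$$\Big|\sum_iw_ig^2(t_i)-\|g\|_2^2\Big|\le\frac CT\int|gg'|\le\frac{C2^j}{T}\|g\|_2^2 .$$

Hence, for some $c>0$,

$$\|g\|_T\le C\|g\|_2\ \text{ on }\mathcal V_J,\qquad \|g\|_2\le C\|g\|_T\ \text{ on }\mathcal V_j\text{ if }2^j\le cT.\tag{A.4}$$

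Choose $j$ with $D/2<2^j\le D$. Let $\mathcal W$ consist of the combinations $g$ of level-$j$ wavelets with $\langle g,1\rangle_T=0$, and let $P$ be the orthogonal projection of $\mathbb R^T$ on $\mathcal W$. By (A.4), its rank is $N\ge2^j-1$.

Level $j$ has at most $2D/L$ blocks, so $R(g)\le CD^{\mu/2}\sqrt{D/L}\,\|g\|_T$ on $\mathcal W$. Comparing (2.1) at $\hat f$ and $\hat f+tg$, and letting $t\downarrow0$, gives $2\langle X-\hat f,g\rangle_T\le\tau R(g)$. Therefore $\|P(X-\hat f)\|_T\le Cc_0\sqrt{D/n}$.

Next, $\sqrt m\,\eta_1$ converges in law to $N(0,1/(4h^2(0)))$, by the asymptotic normality of the sample median, and it has uniformly sub-Gaussian tails. So $\operatorname{Var}(\xi_1)\ge c/m$ for large $n$. It follows that $\|P\xi\|_T^2$ has mean at least $cN/n$. Its variance is at most $2N\,\mathbb E\xi_1^4/T^2\le CN/n^2$. By Chebyshev's inequality, $\|P\xi\|_T\ge c\sqrt{D/n}$ with probability tending to one.

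Finally, $P$ annihilates constants, and $\omega_n=O(1/T)=o(n^{-1/2})$ because $f_0$ is Lipschitz. By Lemma 3.2(a), with probability tending to one and for all $z$,

$$\|\hat f-z-f_0\|_T\ge\|P\xi\|_T-\omega_n-\|P(X-\hat f)\|_T\ge(c-Cc_0-o(1))\sqrt{D/n}.$$

It remains to take $c_0$ small. ∎

### A.5. Proof of Theorem 4.1

Choose $j_1$ with $D/2<2^{j_1}\le D$. Write $R=R^-+R^+$, where $R^-$ collects the levels $j\le j_1$. For $2^j\ge L$, Hölder's inequality and (W2) give

$$\sum_{G\text{ in level }j}|\theta_G(f_0)|_2\le CL^{\kappa-1/2}2^{-j(\alpha-1/2)}.$$

So such a level contributes to $\tau R(f_0)$ at most

$$C\,(D/n)\,(2^j/D)^{(\mu+1)/2-\alpha}.\tag{A.5}$$

Put $f=b+f_J$ if $\mu<2\alpha-1$, and $f=b+f_{j_1}$ otherwise. In the second case $p>2$, so (A.4) and (W2) give $\|f_J-f_{j_1}\|_T\le CD^{-\alpha}=C\sqrt{D/n}$. In both cases $\tau R^+(f)=O(D/n)$.

Apply Lemma 3.3 with a large constant multiple of $D$, and put $u=\xi-\Pi\xi$. With probability tending to one, $\langle u,g\rangle_T\le\tau R(g)/4$ for all $g\in\mathcal V_J$. By Lemma 3.2(a) and (3.1) with $\beta=\alpha$, we have $r:=\|X-f-u\|_T=O_P(\sqrt{D/n})$. It suffices to show that $g=\hat f-f$ satisfies $\|g\|_T=O_P(\sqrt{D/n})$.

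*Case $\mu>2\alpha-1$.* By (A.5), the levels with $L\le2^j\le D$ contribute $O(D/n)$ to $\tau R(f)$. The lower levels contribute $O(\tau L^C)$. This is $o(D/n)$, because $\tau\asymp(D/n)\sqrt L\,D^{\alpha-(\mu+1)/2}$. Lemma 3.1 now gives the result.

*Case $\mu\le2\alpha-1$.* We split the penalty as is usual for the Lasso (Bickel, Ritov, and Tsybakov (2009)). The triangle inequality gives $R(f)-R(\hat f)\le2R^-(g)+2R^+(f)-R(g)$. So (A.1) yields

$$\|g\|_T^2+\tfrac12\tau R(g)\le2r\|g\|_T+2\tau R^-(g)+O(D/n).\tag{A.6}$$

By the Cauchy–Schwarz inequality, $\tau R^-(g)\le C\sqrt{D/n}\,\|g\|_2$. Let $g_2$ be the part of $g$ in the levels with $2^j>cT$. Applying (A.4) to $g-g_2$ and to $g_2$ gives

$$\|g\|_2\le C\|g\|_T+C\|g_2\|_2\le C\|g\|_T+CT^{-\mu/2}R(g).$$

Now $\sqrt{D/n}\,T^{-\mu/2}/\tau\asymp\{D^{\mu+1}/(LT^\mu)\}^{1/2}$. This tends to zero, because for $\mu>1$

$$\frac{\mu+1}{2\alpha+1}\le\frac{\mu+1}{\mu+2}<\frac{3\mu}4\le\delta\mu .$$

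The term in $R(g)$ is therefore absorbed by the left side of (A.6). What remains is $\|g\|_T^2\le O_P(\sqrt{D/n})\|g\|_T+O(D/n)$, as required.

The assertion about $\tilde f$ follows from Lemma 3.2(c). ∎
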